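\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Remp}{\mathcal R_{emp}}
\newcommand{\Rhat}{\widehat{\mathcal R}}

\begin{document}

\title{A Short Proof of the Generalization Bound for\\ Sparse Compositional Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Shi, Bellet and Sha for sparse compositional metric learning. After rounding the examples to a cover, we need only the gradient of a quadratic in three real variables, the monotonicity of a polynomial with nonnegative coefficients, and Hoeffding's inequality. The resulting bound is stronger than the original: the factor counting the selected basis elements disappears, and the sampling term is halved. One correction is necessary. The published statement normalizes its empirical and expected losses differently, and its two-sided form is false as printed. We prove the upper bound on the expected loss as printed, and the two-sided bound with matching normalizations.
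\end{abstract}

\section{Introduction}

A learned distance is useful only if the comparisons it gets right on training data carry over to new data. Guarantees of this kind take some care, because training triplets share examples and are therefore dependent. \citet{Shi2014} gave such a guarantee for Sparse Compositional Metric Learning (SCML), which builds a Mahalanobis distance from a dictionary of rank-one metrics. Their bound does not involve the size of the dictionary.

The only proof of this bound that we know is the original one, and it has several layers. A matrix norm of the learned metric is estimated first. A difference of two losses is then expanded into eight bilinear terms, which shows that the algorithm is robust in the sense of \citet{Xu2012}. Finally, a theorem of \citet{Bellet2015} turns robustness into generalization. That theorem is proved by conditioning on products of cells, exchanging true and empirical cell masses one factor at a time, and applying the Bretagnolle--Huber--Carol inequality. Its proof is written out for pairs, with the extension to triplets left to the reader.

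In this paper, we keep the idea of covering the example space and replace these layers by \emph{two one-line inequalities}. A scalar gradient bound does the work of the matrix estimate and the eight-term expansion. A monotonicity argument does the work of the robustness theorem, treating the three members of a triplet and both signs of the deviation at once. The only result we quote is Hoeffding's inequality for coin flips.

Section~\ref{sec:approach} sets up the problem and explains the idea. Section~\ref{sec:analysis} states the bound and the correction that the published version needs. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:analysis}, and Appendix~\ref{app:comparison} compares our statement with the published one.

\section{Proposed Approach}
\label{sec:approach}

We first recall the learning problem and then outline the argument.

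\subsection{Global Metric Learning}

Let $S=(z_1,\dots,z_n)$ be an i.i.d.\ sample from a distribution $P$ on $\Z=\X\times\mathcal Y$, where $\X\subseteq\mathbb R^D$ and $\|x\|_2\le R$ on $\X$. Let $b_1,\dots,b_K\in\mathbb R^D$ be basis elements with $\|b_i\|_2\le1$. They may depend on $S$. A weight vector $w\ge0$ defines
\[
d_w(x,x')=\sum_{i=1}^K w_i\,(b_i\T x-b_i\T x')^2 .
\]
A triplet of examples $z=(x,y)$, $z'=(x',y')$, $z''=(x'',y'')$ is \emph{admissible} when $y=y'\ne y''$. Its loss is then
\[
L(w,z,z',z'')=\bigl[1+d_w(x,x')-d_w(x,x'')\bigr]_+ ,
\]
and every other triplet has loss $0$. Let $C$ be the set of $(i,j,k)\in\{1,\dots,n\}^3$ for which $(z_i,z_j,z_k)$ is admissible. The algorithm SCML-Global returns a solution $w^*$ of
\begin{equation}
\label{eq:scml}
\min_{w\ge0}\ \Remp(w)+\beta\|w\|_1,
\qquad
\Remp(w)=\frac1{|C|}\sum_{(i,j,k)\in C}L(w,z_i,z_j,z_k),
\end{equation}
where $\beta>0$, and $\Remp=0$ if $C$ is empty.

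\subsection{Main Idea}

Round every example to one of $N$ fixed representatives with the same label. Each basis element sees a triplet only as three real numbers, so the cost of rounding can be computed in dimension one.

After rounding, a distribution is a vector of $N$ probabilities, and its mean loss is a cubic polynomial $F$ in that vector. The coefficients of $F$ depend on the sample, but they are bounded and nonnegative. We compare the true vector $p$ and the empirical vector $\hat p$ through their entrywise minimum $m$. Both $F(p)$ and $F(\hat p)$ are at least $F(m)$. Neither can be much larger, because $m$ already carries almost all the mass.

\section{Theoretical Analysis}
\label{sec:analysis}

As in \citet{Shi2014}, covers respect labels and are fixed before the sample is drawn.

\begin{definition}[Cover]
A $\gamma$-cover of $\Z$ is a list $c_1,\dots,c_N\in\Z$ such that, for every $(x,y)\in\Z$, some $c_j$ has the form $(\bar x,y)$ with $\|x-\bar x\|_2\le\gamma$.
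\end{definition}

The expected loss and its empirical counterpart are
\[
\Risk(w)=\mathbb E_{z,z',z''\sim P}\,L(w,z,z',z''),
\qquad
\Rhat(w)=\frac1{n^3}\sum_{i,j,k=1}^nL(w,z_i,z_j,z_k)=\frac{|C|}{n^3}\,\Remp(w).
\]
Let $K^*$ count the nonzero entries of $w^*$, and let $U$ be an upper bound on the loss. Theorem~1 of \citet{Shi2014} asserts that, with probability at least $1-\delta$, the quantity $|\Risk(w^*)-\Remp(w^*)|$ is at most
\begin{equation}
\label{eq:published}
\frac{16\gamma RK^*}{\beta}+3U\sqrt{\frac{N\ln2+\ln(1/\delta)}{0.5\,n}} .
\end{equation}
However, $\Risk$ averages over all triplets and $\Remp$ over admissible triplets only. Their difference need not tend to zero, even when $w^*=0$ (Appendix~\ref{app:counter}). The theorem of \citet{Bellet2015}, from which \eqref{eq:published} is derived, averages over all tuples on both sides. The statement to prove is therefore the one for $\Rhat$, and we obtain it with a smaller right-hand side.

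\begin{theorem}
\label{thm:main}
Let $w^*$ solve \eqref{eq:scml}, and suppose that $L(w^*,\cdot,\cdot,\cdot)\le U$ on $\Z^3$. Fix $\delta\in(0,1)$ and a $\gamma$-cover of $\Z$ of size $N$, and put
\[
\tau=\sqrt{\frac{N\ln2+\ln(1/\delta)}{2n}} .
\]
Then, with probability at least $1-\delta$,
\[
\bigl|\Risk(w^*)-\Rhat(w^*)\bigr|
\ \le\ 16\gamma R\|w^*\|_1+3U\tau
\ \le\ \frac{16\gamma R\min(1,K^*)}{\beta}+3U\tau .
\]
\end{theorem}

Since \eqref{eq:published} equals $16\gamma RK^*/\beta+6U\tau$, our bound is never larger. Its first term does not grow with the number of selected basis elements. The guarantee thus comes from the small $\ell_1$ norm of $w^*$, whether or not $w^*$ is sparse.

We also obtain guarantees for $\Remp$ itself. Let $a=\Pr(y=y'\ne y'')$ and $\hat a=|C|/n^3$. Then $\Risk/a$ is the expected loss of a triplet conditioned to be admissible.

\begin{corollary}
\label{cor:emp}
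Under the same assumptions, with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item[(i)] $\Risk(w^*)-\Remp(w^*)\le16\gamma R\|w^*\|_1+3U\tau$, which is at most \eqref{eq:published}.
\item[(ii)] If $a,\hat a>0$, then $\bigl|\Risk(w^*)/a-\Remp(w^*)\bigr|\le16\gamma R\|w^*\|_1+3U\tau/\max(a,\hat a)$.
\end{enumerate}
\end{corollary}

Part (i) gives the published upper bound on the expected loss with no change of normalization. In part (ii), the denominator cannot be dropped (Appendix~\ref{app:counter}). Both results are proved in Appendix~\ref{app:analysis}.

\section{Related Work}
\label{sec:related}

We describe the closest analyses and the origin of each tool we use.

\paragraph{Robustness methods}
The closest work is that of \citet{Xu2012}, \citet{Bellet2015} and \citet{Shi2014}. We take from them the plan of combining a cover with concentration of its cell frequencies, and the device of bounding the regularizer by comparison with zero. The absence of $K^*$ has a precedent in the trace-norm example of \citet{Bellet2015} for pairs, which has no rank factor. For single-example losses, \citet{Kawaguchi2022} use a more involved multinomial analysis to replace $N$, up to logarithms, by the number of occupied cells. They also bound the loss only at the returned hypothesis, as we do.

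\paragraph{Rademacher methods}
\citet{Cao2016} analyze pairwise metric learning through $U$-statistics and Rademacher complexity. \citet{Liu2019} give Rademacher bounds for similarities built from sparse rank-one matrices. These results avoid covering numbers and can be much sharper in high dimension. They use more machinery and give bounds of a different form from \eqref{eq:published}.

\paragraph{Probabilistic tools}
Our union bound over subsets is the usual proof of the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{Vaart1996}, and \citet{Xu2012} use it for Markov chains. The entrywise minimum of two distributions is the classical ingredient of maximal coupling \citep{Lindvall1992}. Applying it in each coordinate of a product is also standard; see for instance \citet{Feng2023}. Our contribution is to combine these facts with the scalar gradient bound, so that the robustness framework is no longer needed.

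\section{Conclusion}
\label{sec:conclusion}

Once its two losses are normalized alike, the generalization bound for SCML follows from a gradient computation, a monotonicity inequality and a binomial tail bound. The shorter argument also removes the sparsity factor and halves the sampling term.

\begin{appendices}

\section{Detailed Analysis}
\label{app:analysis}

\subsection{Preliminaries}

We use one external result \citep[Theorem~1]{Hoeffding1963}. If $\hat q$ is the frequency of success in $n$ independent trials with success probability $q$, then $\Pr(\hat q-q>t)\le e^{-2nt^2}$ for every $t>0$.

\subsection{Generalization Bound for SCML-Global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The objective in \eqref{eq:scml} is at most $1$ at $w=0$, so $\|w^*\|_1\le1/\beta$. Also $w^*=0$ if $K^*=0$. This gives the second inequality, and we turn to the first.

\smallskip\noindent\emph{Rounding.}
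On the cube $[-R,R]^3$, the function $\phi(r,s,t)=(r-s)^2-(r-t)^2$ satisfies
\begin{equation}
\label{eq:gradient}
\|\nabla\phi\|_1=2\bigl(|t-s|+|s-r|+|r-t|\bigr)=4\bigl(\max(r,s,t)-\min(r,s,t)\bigr)\le8R .
\end{equation}
The loss of an admissible triplet is $\bigl[1+\sum_iw_i^*\,\phi(b_i\T x,b_i\T x',b_i\T x'')\bigr]_+$. Round each example to the first $c_j$ that has the same label and lies within distance $\gamma$. This leaves admissibility unchanged and moves each argument of $\phi$ by at most $\gamma$ within $[-R,R]$. As $[\cdot]_+$ is $1$-Lipschitz, \eqref{eq:gradient} shows that every loss changes by at most $\eta=8\gamma R\|w^*\|_1$.

Let $p_j$ be the probability that $z\sim P$ rounds to $c_j$, and let $\hat p_j$ be the fraction of $S$ that does. Then $\Risk(w^*)$ is within $\eta$ of $F(p)$, and $\Rhat(w^*)$ is within $\eta$ of $F(\hat p)$, where
\[
F(v)=\sum_{j,k,l=1}^N v_jv_kv_l\,L(w^*,c_j,c_k,c_l).
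\]

\smallskip\noindent\emph{Common mass.}
Put $m_j=\min(p_j,\hat p_j)$ and $\mu=\sum_jm_j\in[0,1]$. Then $1-\mu=\sum_j[\hat p_j-p_j]_+$ is the largest of the $2^N$ sums $\sum_{j\in A}(\hat p_j-p_j)$, $A\subseteq\{1,\dots,N\}$. By Hoeffding's inequality, each sum exceeds $\tau$ with probability at most $e^{-2n\tau^2}=2^{-N}\delta$. So $1-\mu\le\tau$ with probability at least $1-\delta$. On this event, for both $v=p$ and $v=\hat p$, the inequalities $v\ge m$ and $0\le L\le U$ give
\begin{equation}
\label{eq:monotone}
0\le F(v)-F(m)\le U\sum_{j,k,l}\bigl(v_jv_kv_l-m_jm_km_l\bigr)=U(1-\mu^3)\le3U(1-\mu)\le3U\tau .
\end{equation}
Thus $F(p)$ and $F(\hat p)$ lie in one interval of length $3U\tau$, and $|\Risk(w^*)-\Rhat(w^*)|\le2\eta+3U\tau$.
\end{proof}

The event $\{1-\mu\le\tau\}$ involves neither the weights nor the basis. This is why both may depend on the sample.

\subsection{Bounds for the Average over Admissible Triplets}

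\begin{proof}[Proof of Corollary~\ref{cor:emp}]
We work on the same event. Part (i) follows from $\Rhat\le\Remp$.

For (ii), let $G(v)$ be the sum of $v_jv_kv_l$ over admissible $(c_j,c_k,c_l)$, and put $\alpha=\max(a,\hat a)$. Rounding preserves labels, so $G(p)=a$ and $G(\hat p)=\hat a$. The averages $\Risk(w^*)/a$ and $\Remp(w^*)$ are within $\eta$ of $F(p)/G(p)$ and $F(\hat p)/G(\hat p)$, respectively.

Applying \eqref{eq:monotone} with the indicator of admissibility in place of $L$ gives $\alpha-G(m)\le3\tau$. For $v\in\{p,\hat p\}$ we have $v_jv_kv_l/G(v)\ge m_jm_km_l/\alpha$. Summing over admissible triplets as before,
\[
0\le\frac{F(v)}{G(v)}-\frac{F(m)}{\alpha}\le U\Bigl(1-\frac{G(m)}{\alpha}\Bigr)\le\frac{3U\tau}{\alpha}.
\]
The two ratios $F(v)/G(v)$ therefore differ by at most $3U\tau/\alpha$, and adding $2\eta$ proves (ii).
\end{proof}

\section{Comparison with the Published Statement}
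\label{app:comparison}

Nothing in this appendix is used in the proofs above.

\subsection{Counterexamples}
\label{app:counter}

\paragraph{The printed two-sided bound}
Take $\X=\{0\}$ and two equally likely labels. Every admissible triplet has loss $1$ for every $w$. Hence $w^*=0$ and $K^*=0$, and we may take $U=1$ and $N=2$. We have $\Risk(w^*)=1/4$, while $\Remp(w^*)=1$ whenever both labels occur in $S$. The gap is thus $3/4$ with probability $1-2^{1-n}$, whereas \eqref{eq:published} tends to $0$ for fixed $\delta$.

\paragraph{Conditioning on admissibility}
Replacing $\Risk$ by $\Risk/a$ does not rescue \eqref{eq:published}. Take $\X=\{0,1\}$, $\mathcal Y=\{+,-\}$, $K=1$, $b_1=1$ and $\beta=1/2$. Since $w^*\le2$, we may take $R=1$, $U=3$, $N=4$ and $\gamma=1/n$. For $n\ge3$, give the examples $(0,+)$, $(0,-)$, $(1,-)$ the probabilities $1-2/n$, $1/n$, $1/n$.

With probability $(1-2/n)^{n-1}\to e^{-2}>0.1$, the sample consists of one copy of $(1,-)$ and $n-1$ copies of $(0,+)$. The objective is then $[1-w]_++w/2$, so $w^*=1$ and $\Remp(w^*)=0$. The triplet $((0,+),(0,+),(0,-))$ has loss $1$ and conditional probability $1/2-1/n$ given admissibility. Hence $\Risk(w^*)/a\ge1/2-1/n$, whereas \eqref{eq:published} tends to $0$ for $\delta=0.1$.

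\subsection{Comments on the Conventions}

\paragraph{Repeated indices}
One may prefer to exclude from $C$ the triplets with $i=j$. The bound $\|w^*\|_1\le1/\beta$ still holds, and omitting these at most $n^2$ terms changes $\Rhat(w^*)$ by at most $U/n\le3U\tau$. The deviation therefore remains bounded by \eqref{eq:published}.

\paragraph{Choice of norm}
\citet{Shi2014} use Euclidean unit basis vectors and an $\ell_1$ cover, and they leave the norm defining $R$ unspecified. Since $\|\cdot\|_2\le\|\cdot\|_1$, Theorem~\ref{thm:main} applies when each of $R$ and $\gamma$ is measured in either $\ell_1$ or $\ell_2$.

Their H\"older step uses only $\|x\|_\infty\le R$, together with the estimate $\|M\|_1\le K^*/\beta$ for $M=\sum_iw_i^*b_ib_i\T$. We read $\|M\|_1$ as the entrywise norm, as in \citet{Bellet2015}. Our proof yields \eqref{eq:published} from these premises too. Indeed, the derivative of $d_{w^*}(x,x')-d_{w^*}(x,x'')$ along displacements $e,e',e''$ of $\ell_1$ norm at most $\gamma$ is
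\[
\sum_{k=1}^D\nabla\phi(x_k,x'_k,x''_k)\cdot\bigl((Me)_k,(Me')_k,(Me'')_k\bigr),
\]
where $k$ indexes coordinates. By \eqref{eq:gradient}, its absolute value is at most $8\gamma R\|M\|_1$, which can serve as $\eta$. The estimate on $\|M\|_1$ must then be treated as an assumption. Its published derivation bounds $\|bb\T\|_1$ by $\|b\|_\infty^2$, whereas $\|bb\T\|_1=\|b\|_1^2$. Theorem~\ref{thm:main} does not rely on it.

\end{appendices}

\end{document}
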